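# Gradient Descent on a Single Objective Generates Time Series Exactly: Provable Representation, Smoothness, and Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based forecasters sample by following a velocity field that changes with time. Long, Song and Yang proposed to view this process as gradient descent on one objective. Their objective is quadratic, so it keeps Gaussian noise Gaussian. We ask whether any single objective can generate the true law of the missing values, with no time input, no injected noise and no auxiliary coordinates. We show that this is possible with zero error, and study it from three perspectives: **Representation**, **Smoothness** and **Efficiency**.

- For any two positive densities, and any integrable random number of steps whose possible values have greatest common divisor one, constant-step gradient descent on some objective transports the first density exactly to the second. It suffices to run $J$ steps and add one more with arbitrarily small probability. This extends Brenier's theorem from one gradient map to its iterates.
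- For bounded signals in Gaussian noise, the objective can have a Hessian bound independent of the step size. Its gradient flow is exact when run for time $T$ plus an exponential delay of arbitrarily small mean. For the class of densities covered by this theorem, the delay cannot be removed.
- With about $J$ steps, the mean squared step length is of the optimal order $J^{-2}$.

## 1 Introduction

A probabilistic forecaster receives part of a time series and must sample the rest from its conditional law. Flow matching [LCB+23, LGL23] does this by moving Gaussian noise along a learned, time-dependent velocity field. Long, Song and Yang [LSY25] suggested that the sampler is really an optimizer: it takes gradient steps on some objective, and its efficiency is the convergence of those steps.

Their analysis bounds the gradient of a least-squares loss. It does not identify the law of the output. In fact, a fixed number of gradient steps on a quadratic is an affine map, so it cannot even produce a bimodal forecast. This leaves the question behind their proposal open:

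> Is there one objective on which plain gradient descent, started from Gaussian noise, generates the data law?

Two answers are known. Brenier's theorem [Bre91] does the job in one large step. If the running time is exponentially distributed, memorylessness reduces the problem to a linear Poisson equation. Neither resembles a sampler, which takes many small steps and stops at an essentially prescribed time. The difficulty in that regime is that the same gradient must serve particles that have just started and particles that are about to stop.

We answer the question affirmatively. Along each orbit of gradient descent, exact generation is a renewal equation. Any aperiodicity in the stopping time, however small, stabilizes this equation, and that is enough for a fixed-point argument. Our results have three parts:

- *Representation.* Theorem 5.1 gives an exact objective for all positive densities and all aperiodic step counts. Theorem 5.3 needs no random stopping at all for the step schedule of the flow-matching Euler sampler.
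- *Smoothness.* Theorem 6.2 gives exact $L$-smooth objectives with $L$ independent of the step size, and an exact gradient flow. Proposition 6.3 shows that its random delay is needed.
- *Efficiency.* Theorem 7.1 bounds the gradient of every exact objective in terms of the law of the step count.

These are existence theorems and a priori bounds. We do not give an algorithm that learns the objective.

**Roadmap.** Section 2 discusses earlier work. Section 3 fixes the data model, and Section 4 defines the sampler. Sections 5, 6 and 7 state the three main theorems. Section 8 concludes. The proofs are in the appendix.

## 2 Related Work

**Theory of Time Series Generation.** We take the signal-plus-noise model and the optimization viewpoint from [LSY25]. Statistical guarantees for time-conditioned diffusion transformers on Gaussian process data appear in [FDG+24].

**Generation without Time Conditioning.** Samplers driven by one time-independent network work well in experiments [NHZW19, SJZH25, WD25]. Explanations use the geometry of a marginal energy [SDM26], or the fact that time can be inferred from a high-dimensional noisy sample [HGH+26]. For optimization on a fixed landscape, [ZZW26] proves convergence to the data manifold and coverage at finite resolution. The autonomous flows of [XLTJ22, LCC+26] terminate on a singular target. Our main theorems concern the exact output law when the initial and target laws both have full support.

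**Time-Independent Transport.** The flow of Dacorogna and Moser [DM90] depends on time. The closest work to ours is by De Nitti and Fernández-Real [DF24], who construct autonomous fields for a fixed time. In dimension at least two, their fields are assembled along transport rays, are not required to be gradients, and need not have unique flows. On the line, time-homogeneous martingale diffusions can match a given law at an exponential time [CHO11] or a fixed time [EHJT13, Nob13]. The last two papers also use topological arguments, and [Nob13] passes through Gamma-distributed times. The Poisson equation for exponential stopping is that of the Sobolev critic [MLS+18].

**Sources of the Techniques.** We use Le Cam's notion of contiguity. Lemma A.2 is a quantitative case of the weak ergodic theorem of demography [Coh79]. Proposition 6.3 adapts the classical obstruction to embedding a diffeomorphism in a flow [Kop70]. Theorem 7.1 is in the spirit of thermodynamic uncertainty relations [LGU20].

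## 3 Preliminary

Section 3.1 gives notation, Section 3.2 the data model, and Section 3.3 the published results that we use.

### 3.1 Notations

We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for its supremum, and $\nu(g)=\int g\,d\nu$. We identify a measure with its density. The push-forward of $\mu$ by $S$ is $S_\#\mu$, and $W_p$ is the Wasserstein distance. We write $\chi(\rho\|\nu)$ for the square root of the $\chi^2$-divergence.

For $\alpha\in(0,1)$, $C^\alpha$ is the space of bounded $\alpha$-Hölder functions on $\mathbb R^d$. The Banach space $\mathcal E_\alpha$ consists of the $u\in C^2$ with $u(0)=0$ and finite norm $\|\nabla u\|_\infty+\|\nabla^2u\|_{C^\alpha}$.

### 3.2 Problem Definition: Data Model

**Definition 3.1 (Data model).** A time series $f\in\mathbb R^N$ is the sum of a random signal of norm at most $R$ and independent noise $\mathcal N(0,vI_N)$. The law of the signal is otherwise arbitrary. We observe a fixed set of coordinates $f_x$ and must generate the remaining $d$ coordinates $f_y$.

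This covers forecasting and imputation. Throughout, we fix $f_x$, and the objective may depend on it. The target is

$$\nu:=\mathrm{Law}(f_y\mid f_x)=\pi*\mathcal N(0,vI_d),$$

where $\pi$ is the posterior law of the unobserved signal. It is supported in the ball of radius $R$.

### 3.3 Tools from Prior Work

**Fact 3.2 ([Roc66, McC95]).** Every cyclically monotone set lies in the subdifferential of a convex function. If $\mu$ has a density and $\pi$ is any law, some gradient of a convex function pushes $\mu$ to $\pi$. This gradient is unique $\mu$-almost everywhere.

**Fact 3.3 ([CF19]).** Suppose $\varphi$ is convex and $\nabla\varphi$ pushes one density on $\mathbb R^d$ to another. If both are locally bounded above and away from zero, then $\varphi\in C^1$ and $\nabla\varphi$ is a homeomorphism.

**Fact 3.4 ([BGMZ18, Pey18, Vil09]).** The target in Definition 3.1 satisfies $\mathrm{Var}_\nu(h)\le C_P\,\nu(|\nabla h|^2)$ for locally Lipschitz $h$, with $C_P\le ve^{4R^2/v}$. For every law $\rho$,

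$$W_2^2(\rho,\nu)\le4C_P\,\chi^2(\rho\|\nu),\qquad W_2^2(\rho,\nu)\le2\int|x|^2\,d|\rho-\nu|.$$

**Fact 3.5 ([Ebe16]).** Let $H_t$ be the semigroup of $dY=(-Y/v+b(Y))\,dt+\sqrt2\,dW$, with $b$ bounded and Lipschitz. There are $C,c>0$ such that $\mathrm{Lip}(H_th)\le Ce^{-ct}\,\mathrm{Lip}(h)$.

## 4 Gradient Descent for Time Series Generation

Section 4.1 specifies the objectives that we allow. Section 4.2 gives the sampler.

### 4.1 Admissible Objectives

**Definition 4.1.** An objective $u:\mathbb R^d\to\mathbb R$ is *$\eta$-admissible* if $\varphi(x):=|x|^2/2-\eta u(x)$ is convex.

This is the one-sided form of the usual step size condition $\eta\le1/L$. The descent map is $S:=\mathrm{id}-\eta\nabla u=\nabla\varphi$. Convexity of $\varphi$ gives the descent inequality

$$u(Sx)\le u(x)-\frac{|Sx-x|^2}{2\eta}.\tag{1}$$

### 4.2 Sampling Algorithm

> **Algorithm 1: Sampling by gradient descent**
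>
> **Input:** objective $u$, step size $\eta$, initial law $\mu$, step-count law $(p_k)_{k\ge1}$
>
> 1. Draw $x_0\sim\mu$ and, independently, $\tau\sim p$.
> 2. For $k=1,\dots,\tau$, set $x_k\leftarrow x_{k-1}-\eta\nabla u(x_{k-1})$.
> 3. Return $x_\tau$.

We call $u$ *exact* if, almost surely, $u$ is differentiable at every iterate, and $x_\tau\sim\nu$.

The algorithm has to stop early. For $u\in C^1$, limits of the iterates are critical points. A limit law with full support would therefore force $u$ to be constant.

## 5 Representation

Section 5.1 treats a constant step size. Section 5.2 treats the schedule used in flow matching.

### 5.1 Main Theorem I: Representation

We call $\tau$ *aperiodic* if $\gcd\{k:p_k>0\}=1$.

**Theorem 5.1 (Informal version of Theorem B.1).** For any positive densities $\mu,\nu$ on $\mathbb R^d$, any $\eta>0$ and any aperiodic $\tau$ with finite mean, there is an exact $\eta$-admissible objective. Equivalently, some convex $\varphi$ satisfies

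$$\sum_{k\ge1}p_k\,\big((\nabla\varphi)^{\circ k}\big)_\#\mu=\nu.$$

The case $\tau=1$ is Brenier's theorem. No moment or smoothness assumptions are needed. At the other extreme, the step count can be almost deterministic.

**Corollary 5.2.** Let $\nu$ be as in Definition 3.1 and $\mu=\mathcal N(0,I_d)$. Fix $\eta>0$, $J\ge1$ and $\epsilon\in(0,1)$. There is an $\eta$-admissible $C^1$ objective that is exact when we run $J$ steps and then one more with probability $\epsilon$. For this objective, $\mathrm{TV}(\mathrm{Law}(x_J),\nu)\le\epsilon$.

*Proof.* Apply Theorem B.1 with $p_J=1-\epsilon$ and $p_{J+1}=\epsilon$. ∎

### 5.2 The Flow-Matching Schedule

The Euler sampler of rectified flow with a data predictor $D$ updates

$$x_k=x_{k-1}+\frac{D(x_{k-1})-x_{k-1}}{J-k+1}.$$

Normally $D$ also depends on $k$. If instead $D=\nabla\varphi$, this is gradient descent with increasing step sizes.

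**Theorem 5.3 (Informal version of Theorem B.2).** For any fixed step schedule whose last step is strictly the largest, deterministic gradient descent on some objective maps Gaussian noise exactly to the signal law $\pi$.

Adding the observation noise then gives $\nu$. So for every number of steps, a predictor without time input can make this sampler exact. The objective may have kinks, however. The next section removes them.

## 6 Smoothness

Section 6.1 explains the construction, and Section 6.2 states the result.

### 6.1 The Renewal Equation

**Definition 6.1 (Regular pair).** A pair of probability densities $(\mu,\nu)$ is *regular* if:

- $\nu=e^{-V}$ with $V$ smooth, and for some $v>0$ the function $\nabla V(x)-x/v$ and all its derivatives are bounded;
- $\kappa:=\mu/\nu$ is bounded and Lipschitz.

For the target in Definition 3.1, $x-v\nabla V(x)$ is a posterior mean of the signal. Its derivatives are multiples of cumulants of a bounded variable, so the first condition holds. The second holds for $\mu=\mathcal N(0,s^2I_d)$ with $s^2<v$, because $\kappa$ and $\nabla\kappa$ then have Gaussian decay.

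Follow a small volume along an orbit $(x_k)_{k\in\mathbb Z}$, and let $n_k$ be its $\nu$-mass at step $k$. Its $\mu$-mass is $\kappa(x_k)n_k$. Exactness says that

$$n_k=\sum_jp_j\,\kappa(x_{k-j})\,n_{k-j}.$$

For the stopping times used below, this equation forgets its remote past. The orbit therefore determines the ratio $n_1/n_0$ that the descent map ought to have. A Monge–Ampère equation turns that ratio back into an objective, and we find a fixed point of the resulting loop.

### 6.2 Main Theorem II: Smoothness

**Theorem 6.2 (Informal version of Theorem B.4).** Let $(\mu,\nu)$ be regular, let $T,\delta>0$, and let $\zeta$ be an independent exponential variable of mean one. There is $L<\infty$ such that:

- for every sufficiently small step size $\eta=T/J$, some $L$-smooth objective is exact for $\tau=\lfloor(T+\delta\zeta)/\eta\rfloor$;
- for some $L$-smooth $C^2$ objective, the gradient flow started from $\mu$ has law $\nu$ at time $T+\delta\zeta$.

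The first statement lies in the textbook regime $\eta\le1/L$ and has no discretization error. The delay $\delta$ may be arbitrarily small, but it cannot be zero.

**Proposition 6.3 (Informal version of Proposition B.5).** There is a regular pair with $\mu=\mathcal N(0,1)$ that no gradient flow of a $C^2$ objective connects in a deterministic time.

## 7 Efficiency

Theorem 5.1 alone does not exclude that one step does all the work. We now show that a spread-out step count forces every exact objective to take small steps.

### 7.1 Sensitivity of the Step Count

We define

$$\chi_\tau:=\chi\big(\mathrm{Law}(\tau+1)\,\|\,\mathrm{Law}(\tau)\big).$$

Suppose $\tau-1$ is negative binomial with mean $J$ and integer shape $r\ge3$. Its relative standard deviation is $\sqrt{1/r+1/J}$, and Lemma A.3 gives $\chi_\tau\le\sqrt{3r}/J$.

### 7.2 Main Theorem III: Efficiency

**Theorem 7.1 (Informal version of Theorem B.6).** In the model of Definition 3.1, every exact admissible objective satisfies

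$$\mathbb E|\eta\nabla u(x_\tau)|^2\le4\min\big\{(R^2+v(d+1))\,\chi_\tau,\ C_P\,\chi_\tau^2\big\}.$$

If $0<\chi(\mu\|\nu)<\infty$ and the step count is negative binomial of fixed shape, then $\mathbb E\sum_{k<\tau}|x_{k+1}-x_k|^2=\Theta(1/J)$.

This is a gradient bound of the kind sought in [LSY25], for an output whose law is exactly right. The first constant is polynomial in the parameters. The second does not involve the dimension.

## 8 Conclusion

Gradient descent on one objective is an exact generative model. A constant step size works once the number of steps is aperiodic. For regular pairs, an arbitrarily short random delay allows a smooth objective and arbitrarily small steps.

Three questions remain open here. First, we do not know whether Theorem 5.1 holds for a deterministic $\tau\ge2$ in dimension $d\ge2$. Our counterexample concerns smooth flows on the line. Second, our constant $L$ is far from polynomial in the parameters. Third, our fixed-point arguments give neither uniqueness nor a training algorithm.

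## References

- [BGMZ18] J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures. *Bernoulli*, 2018.
- [Bre91] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
- [CF19] D. Cordero-Erausquin, A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*, 2019.
- [CHO11] A. Cox, D. Hobson, J. Obłój. Time-homogeneous diffusions with a given marginal at a random time. arXiv:0912.1719.
- [Coh79] J. Cohen. Ergodic theorems in demography. *Bull. Amer. Math. Soc.*, 1979.
- [DF24] N. De Nitti, X. Fernández-Real. Optimal transport of measures via autonomous vector fields. arXiv:2405.06503.
- [DM90] B. Dacorogna, J. Moser. On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré C*, 1990.
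- [Ebe16] A. Eberle. Reflection couplings and contraction rates for diffusions. *Probab. Theory Relat. Fields*, 2016.
- [EHJT13] E. Ekström, D. Hobson, S. Janson, J. Tysk. Can time-homogeneous diffusions produce any distribution? arXiv:1103.4371.
- [EL94] K. D. Elworthy, X.-M. Li. Formulae for the derivatives of heat semigroups. *J. Funct. Anal.*, 1994.
- [FDG+24] H. Fu, Z. Dou, J. Guo, M. Wang, M. Chen. Diffusion transformer captures spatial-temporal dependencies: a theory for Gaussian process data. arXiv, 2024.
- [HGH+26] A. Helbling et al. What time is it? How data geometry makes time conditioning optional for flow matching. arXiv:2605.08344.
- [Kop70] N. Kopell. Commuting diffeomorphisms. *Proc. Sympos. Pure Math.* 14, 1970.
- [LCB+23] Y. Lipman et al. Flow matching for generative modeling. *ICLR*, 2023.
- [LCC+26] Lee Cheuk-Kit et al. Beckmann transport models: from autonomous flows to one-step maps. arXiv:2608.01692.
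- [LGL23] X. Liu, C. Gong, Q. Liu. Flow straight and fast. *ICLR*, 2023.
- [LGU20] K. Liu, Z. Gong, M. Ueda. Thermodynamic uncertainty relation for arbitrary initial states. arXiv:1912.11797.
- [LSY25] J. Long, Z. Song, C. Yang. Theoretical foundation of flow-based time series generation: provable approximation, generalization, and efficiency. arXiv, March 2025.
- [McC95] R. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.*, 1995.
- [MLS+18] Y. Mroueh et al. Sobolev GAN. *ICLR*, 2018.
- [NHZW19] E. Nijkamp, M. Hill, S.-C. Zhu, Y. N. Wu. Learning non-convergent non-persistent short-run MCMC toward energy-based model. *NeurIPS*, 2019.
- [Nob13] J. Noble. Time homogeneous diffusions with a given marginal at a deterministic time. arXiv:1105.5694.
- [Pey18] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 2018.
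- [Roc66] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 1966.
- [SDM26] M. Sahraee-Ardakan, M. Delbracio, P. Milanfar. The geometry of noise. arXiv:2602.18428.
- [SJZH25] Q. Sun, Z. Jiang, H. Zhao, K. He. Is noise conditioning necessary for denoising generative models? *ICML*, 2025.
- [Vil09] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- [WD25] R. Wang, Y. Du. Equilibrium matching. arXiv, 2025.
- [XLTJ22] Y. Xu, Z. Liu, M. Tegmark, T. Jaakkola. Poisson flow generative models. *NeurIPS*, 2022.
- [ZZW26] X. Zhou, J. Zhang, S. J. Wright. An optimization framework for denoising generation. arXiv:2611.22202.

# Appendix

**Roadmap.** Section A proves three auxiliary lemmas. Section B proves the main results.

## A Basic Calculation

**Lemma A.1 (Poisson equation).** Let $\nu=e^{-V}$ be as in Definition 6.1, and let $\mathcal A:=\Delta-\nabla V\cdot\nabla$. There is a linear map $\mathcal P$ on bounded continuous functions with $\mathcal A\mathcal Pg=g-\nu(g)$ and the following properties.

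1. Let $\omega$ be the modulus of continuity of $g$, and let $s=|x-y|$. For a constant $C=C(\nu)$,
$$|\nabla\mathcal Pg(x)-\nabla\mathcal Pg(y)|\le Cs\Big(\|g\|_\infty+\int_{\min(s,1)}^1\frac{\omega(t)}t\,dt\Big).$$
2. The map $\mathcal P:C^\alpha\to\mathcal E_\alpha$ is bounded.
3. If $g_n\to g$ boundedly and pointwise, then $\mathcal Pg_n\to\mathcal Pg$ pointwise.

*Proof.* Let $Y$ be the diffusion with generator $\mathcal A$ started at $x$, and let $H_t$ be its semigroup. We first recall a Bismut-type estimate (compare [EL94]).

For $t\le1$, apply Girsanov's theorem to the path $Y_r+(1-r/t)h$, $0\le r\le t$. This gives $H_tg(x+h)=\mathbb E[g(Y_t)Z_h]$, where $Z_h$ is the exponential martingale with integrand

$$\frac{\nabla V(Y_r)-\nabla V(Y_r+(1-r/t)h)+h/t}{\sqrt2}.$$

The $j$-th derivative of $Z_h$ at $h=0$ has mean zero and $L^2$ norm $O(t^{-j/2})$, uniformly in $x$. Also, $Y_t$ is within $O(\sqrt t)$ of the noiseless trajectory in $L^2$. Subtract the value of $g$ on that trajectory and use $\omega(as)\le(1+a)\omega(s)$. For $j=1,2,3$ we get

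$$\|\nabla^jH_tg\|_\infty\le Ct^{-j/2}\omega(\sqrt t)\quad(t\le1),\qquad\|\nabla^jH_tg\|_\infty\le Ce^{-ct}\|g\|_\infty\quad(t\ge1),$$

where the second bound follows from the first, $H_t=H_{1/2}H_{t-1}H_{1/2}$, and Fact 3.5.

Define $\mathcal Pg(x):=-\int_0^\infty(H_tg(x)-H_tg(0))\,dt$. Since $\mathcal AH_tg=\partial_tH_tg$ and $H_tg\to\nu(g)$, the equation holds in the sense of distributions.

For part 1, split the integral at $t=\min(s^2,1)$. Use $j=1$ before the split and $j=2$ after it. For part 2, the bounds for $j=1,2$ are integrable in $t$. The same split with $j=2,3$ then bounds the Hölder seminorm of the Hessian. Part 3 follows from dominated convergence. ∎

**Lemma A.2 (Forgetting).** If the following conditions hold:

- Let $T,A>0$, let $J\ge1$ be an integer, and let $\eta=T/J$.
- Let $\beta:\mathbb Z\to[0,A]$.

Then the equation

$$z_k=z_{k-1}+\eta\beta_kz_{k-J}\qquad(k\in\mathbb Z)\tag{2}$$

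has a unique positive solution with $z_0=1$. The number $a[\beta]:=\eta^{-1}\log z_1$ lies in $[0,A]$. There are $C,\lambda>0$, depending only on $A$ and $T$, such that for any two such sequences and all $t\ge0$,

$$|a[\beta]-a[\widetilde\beta]|\le C\Big(e^{-\lambda t}+\max_{-t/\eta\le k\le1}|\beta_k-\widetilde\beta_k|\Big).$$

*Proof.* A positive solution is nondecreasing, so $1\le z_k/z_{k-1}\le1+\eta A$. To construct one, set $z_k=1$ for $k\le-n$, solve forward, normalize at $0$, and take a diagonal limit as $n\to\infty$.

Let $z,\widetilde z$ be positive solutions for $\beta,\widetilde\beta$. Put $\ell_k=\log(\widetilde z_k/z_k)$, and let $\gamma$ be the maximum in the statement. We have

$$\log(z_k/z_{k-1})=\log(1+\eta\beta_ke^{y}),\qquad y=\log(z_{k-J}/z_{k-1})\le0.$$

The mean value theorem in $(y,\beta_k)$ gives, for $-t/\eta\le k\le1$,

$$\ell_k=(1-w_k)\ell_{k-1}+w_k\ell_{k-J}+e_k,\qquad0\le w_k\le\frac{\eta A}{1+\eta A},\quad|e_k|\le\eta\gamma.\tag{3}$$

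Divide the nonpositive integers into consecutive blocks of length $J$. By (3), each value in a block is a convex combination of the values in the preceding block, up to an error of $\gamma T$. The last value of the preceding block has weight at least $(1+\eta A)^{-J}\ge e^{-AT}$. Hence the oscillations on consecutive blocks satisfy

$$\mathrm{osc}_{\rm next}\le(1-e^{-AT})\,\mathrm{osc}+2\gamma T.$$

Every block has oscillation at most $AT$. The final block therefore has oscillation at most

$$AT(1-e^{-AT})^{\lfloor t/T\rfloor}+2\gamma Te^{AT}.$$

By (3), $|\ell_1-\ell_0|\le\eta A|\ell_{1-J}-\ell_0|+\eta\gamma$, which proves the estimate. For uniqueness, take $\widetilde\beta=\beta$, let $t\to\infty$, and shift the index. ∎

**Lemma A.3.** If $\tau-1$ is negative binomial with mean $J$ and integer shape $r\ge3$, then $\chi_\tau^2\le3r/J^2$.

*Proof.* Write $B=\tau-1$ and $\Pr(B=j)=\binom{j+r-1}{j}(1-q)^rq^j$, so that $J=rq/(1-q)$. The likelihood ratio of $B+1$ with respect to $B$ is $q^{-1}\big(1-\frac{r-1}{B+r-1}\big)$. Direct summation gives

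$$\mathbb E\frac1{B+r-1}=\frac{1-q}{r-1},\qquad\mathbb E\frac1{(B+r-1)(B+r-2)}=\frac{(1-q)^2}{(r-1)(r-2)}.$$

So the variance of the likelihood ratio is at most

$$\frac{(1-q)^2}{q^2(r-2)}=\frac{r^2}{(r-2)J^2}\le\frac{3r}{J^2}.\qquad∎$$

## B Missing Proofs

Sections B.1, B.2 and B.3 contain the proofs for Sections 5, 6 and 7.

### B.1 Representation

**Theorem B.1 (Formal version of Theorem 5.1).** If the following conditions hold:

- Let $\mu,\nu$ be probability densities on $\mathbb R^d$ that are positive almost everywhere.
- Let $\tau\ge1$ be aperiodic with $\mathbb E\tau<\infty$, and let $\eta>0$.

Then there is an exact $\eta$-admissible objective $u$. If in addition $\tau$ is bounded and $\mu,\nu$ are continuous and positive, then $u\in C^1$ and the descent map is a homeomorphism.

*Proof.* **Step 1: a finite problem.** Choose Borel maps $Q_n$ with finite range such that $Q_n(x)\to x$ for every $x$. The laws $\mu_n=(Q_n)_\#\mu$ and $\nu_n=(Q_n)_\#\nu$ have the same finite support. For a stochastic matrix $P$ on this support, put

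$$\rho_P:=\sum_{k\ge0}\Pr(\tau>k)\,\mu_nP^k.$$

This depends continuously on $P$, and $\rho_P\ge\mu_n>0$.

Let $F(P)$ be the set of stochastic matrices $P'$ for which $\mathrm{diag}(\rho_P)P'$ is an optimal quadratic-cost coupling of $\rho_P$ and $\rho_P-\mu_n+\nu_n$. These two measures are nonnegative and have equal mass, so $F(P)$ is nonempty and convex. The graph of $F$ is closed, since optimality is equivalent to cyclical monotonicity of the support.

Kakutani's theorem gives $P_n\in F(P_n)$. Its support is cyclically monotone. Writing $\rho=\rho_{P_n}$, we have

$$\rho-\mu_n+\nu_n=\rho P_n=\rho-\mu_n+\sum_kp_k\,\mu_nP_n^k,$$

where the first step is the marginal constraint and the second follows from the definition of $\rho$. Therefore

$$\sum_kp_k\,\mu_nP_n^k=\nu_n.\tag{4}$$

**Step 2: aperiodicity prevents concentration.** For sequences of laws, write $\alpha_n\lhd\beta_n$ if $\beta_n(h_n)\to0$ implies $\alpha_n(h_n)\to0$ whenever $0\le h_n\le1$. This relation is transitive and is preserved by applying $P_n$ to both sides. By dominated convergence, it is also preserved by taking a $p$-mixture on the left.

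Since $\mu$ and $\nu$ are equivalent, $\mu_n\lhd\nu_n\lhd\mu_n$. We claim that

$$\mu_nP_n^k\lhd\mu_n\qquad\text{for every }k\ge0.\tag{5}$$

If $p_k>0$, this follows from (4). If it holds for $k$ and $l$, then $\mu_nP_n^{k+l}\lhd\mu_nP_n^l\lhd\mu_n$. By aperiodicity, it therefore holds for all sufficiently large $k$. Finally, if it holds for all indices above $k$, then

$$\mu_nP_n^k\lhd\nu_nP_n^k=\sum_{j\ge1}p_j\,\mu_nP_n^{k+j}\lhd\mu_n.$$

Downward induction proves (5).

**Step 3: the limit is deterministic.** Consider the Markov chains with initial laws $\mu_n$ and matrices $P_n$. Since $(\mu_n)$ is tight, (5) makes each marginal tight. A subsequence of the chains converges in law to a process $(x_k)_{k\ge0}$. We have $x_0\sim\mu$, and (4) gives $x_\tau\sim\nu$.

The law $m_k$ of $x_k$ has a density. To see this, let $K$ be a compact null set and take continuous $h_j\downarrow\mathbf 1_K$ with values in $[0,1]$. If $j_n\to\infty$ slowly enough, then $\mu_n(h_{j_n})\to0$ and $\mu_nP_n^k(h_{j_n})\to m_k(K)$. By (5), $m_k(K)=0$.

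Every point in the support of $(x_k,x_{k+1})$ is a limit of points in the supports of the $P_n$. The union of these supports over $k$ is therefore cyclically monotone. By Fact 3.2, one convex function $\varphi$ satisfies $x_{k+1}\in\partial\varphi(x_k)$ almost surely for all $k$.

The function $\varphi$ is finite everywhere because $\mu$ has full support. It is differentiable at $x_k$ almost surely because $m_k$ has a density. Hence $x_{k+1}=\nabla\varphi(x_k)$, and $u=(|x|^2/2-\varphi)/\eta$ is exact.

**Step 4: regularity.** Suppose the additional conditions hold. The conjugate $\varphi^*$ is finite everywhere because $\nu$ has full support. So preimages of bounded sets under $S=\nabla\varphi$ are bounded.

Write $\alpha\preceq\beta$ if on each bounded set $\alpha$ is at most a constant multiple of $\beta$. This relation is transitive and is preserved by $S_\#$ and by finite mixtures on the left. Also $\mu\preceq\nu\preceq\mu$. The argument of Step 2 gives $m_k\preceq\mu$ for all $k$. Applying $S_\#$ gives $m_k\preceq m_1$ for $k\ge1$, so

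$$\mu\preceq\nu=\sum_kp_km_k\preceq m_1\preceq\mu.$$

Fact 3.3 now applies to $S_\#\mu=m_1$. ∎

**Theorem B.2 (Formal version of Theorem 5.3).** If the following conditions hold:

- Let $x_0$ have a density, and let $\pi$ be supported in the ball of radius $R$.
- Let $0<\eta_k<\eta_J$ for $1\le k<J$.

Then for some $\eta_J$-admissible $u$, the iterates $x_k=x_{k-1}-\eta_k\nabla u(x_{k-1})$ are almost surely defined and $x_J\sim\pi$.

*Proof.* Let $\mathcal C$ be the set of convex $R$-Lipschitz functions vanishing at $0$. It is convex, and compact for locally uniform convergence. For $\varphi\in\mathcal C$, put $u=(|x|^2/2-\varphi)/\eta_J$ and $t_k=\eta_k/\eta_J$. Then

$$x_k^\varphi=(1-t_k)x_{k-1}^\varphi+t_k\nabla\varphi(x_{k-1}^\varphi).$$

For $k<J$, this map multiplies distances by at least $1-t_k>0$. Preimages of null sets are therefore null, and $x_k^\varphi$ has a density.

We use the following property of convex functions. If $\varphi_n\to\varphi$, $y_n\to y$ and $\varphi$ is differentiable at $y$, then subgradients of $\varphi_n$ at $y_n$ converge to $\nabla\varphi(y)$. By induction, $\varphi_n\to\varphi$ implies $x_{J-1}^{\varphi_n}\to x_{J-1}^\varphi$ almost surely.

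Let $F(\varphi):=\{\psi\in\mathcal C:\nabla\psi(x_{J-1}^\varphi)\sim\pi\}$. This set is nonempty: take the potential $\psi$ from Fact 3.2, replace it by $\sup_{|y|\le R}(\langle x,y\rangle-\psi^*(y))$, and subtract a constant. It is convex by the uniqueness in Fact 3.2. The graph of $F$ is closed by the property above.

The Kakutani–Fan–Glicksberg theorem gives $\varphi\in F(\varphi)$. Since $t_J=1$, we get $x_J^\varphi\sim\pi$. ∎

### B.2 Smoothness

Fix a regular pair and $T,\delta>0$. Put

$$\eta=T/J,\qquad\theta=e^{-\eta/\delta},\qquad A=\delta^{-1}e^{T/\delta}\|\kappa\|_\infty,\qquad M=A+1/\delta.$$

Let $\lambda$ be the constant from Lemma A.2. None of $A,M,\lambda$ depends on $J$.

If $u\in C^2$ and $\eta\|\nabla^2u\|_\infty\le1/2$, then $S=\mathrm{id}-\eta\nabla u$ is a diffeomorphism. We define

$$\beta_k^x:=\eta^{-1}(1-\theta)\theta^{-J}\kappa(S^{k-J}x)\in[0,A],\qquad G_u(x):=1/\delta-a[\beta^x].$$

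Thus $\|G_u\|_\infty\le M$. We say that $u$ has property $\mathsf H(\epsilon,K)$ if, for all $x\ne y$,

$$|\nabla u(x)-\nabla u(y)|\le s\big(\epsilon\log_+(1/s)+K\big),\qquad s=|x-y|.$$

**Lemma B.3.** If the following conditions hold:

- Let $u\in C^2$ have property $\mathsf H(\epsilon,K)$ with $K>0$.
- Let $\eta\|\nabla^2u\|_\infty\le1/2$ and $4\eta\epsilon\le1$.

Then for $s\le1$, the modulus of continuity of $G_u$ is at most

$$C\big(\log(e/s)\big)^{-\lambda/(8\epsilon)}\quad\text{if }\epsilon>0,\qquad Cs^{\lambda/(2K+\lambda)}\quad\text{if }\epsilon=0.$$

The constant $C$ may depend on $\epsilon$ and $K$, but not on $u$ or $J$.

*Proof.* Since $G_u$ is bounded, we may assume that $|x-y|$ is small. Put $s_k=|S^{-k}x-S^{-k}y|$ and $\ell_k=\log(1/s_k)$.

We have $s_k\ge(1-\eta D)s_{k+1}$, where $D$ is the difference quotient of $\nabla u$ at the two points of index $k+1$. Since $\eta D\le1/2$, this gives $\ell_{k+1}\ge\ell_k-2\eta D$. If $s_{k+1}\ge s_k$ and $\ell_k\ge0$, then $D\le\epsilon\ell_k+K$. So, as long as $\ell_k\ge0$,

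$$\ell_{k+1}\ge(1-2\eta\epsilon)\ell_k-2\eta K.$$

Suppose $\epsilon>0$. By induction, for $\eta k\le t_*:=(\log\ell_0)/(8\epsilon)$,

$$\ell_k\ge e^{-4\epsilon\eta k}\ell_0-K/\epsilon\ge\sqrt{\ell_0}-K/\epsilon>0.$$

Since $\kappa$ is Lipschitz, Lemma A.2 with $t=t_*-T$ gives

$$|G_u(x)-G_u(y)|\le C\big(\ell_0^{-\lambda/(8\epsilon)}+e^{-\sqrt{\ell_0}}\big).$$

If $\epsilon=0$, then $s_k\le e^{2K\eta k}s_0$. We apply Lemma A.2 with $t=\ell_0/(2K+\lambda)$. ∎

**Theorem B.4 (Formal version of Theorem 6.2).** If the following conditions hold:

- Let $(\mu,\nu)$ be a regular pair, and let $T,\delta>0$.
- Let $\zeta$ be exponential with mean one and independent of $x_0\sim\mu$.

Then there are $L,J_0<\infty$ and $\alpha\in(0,1)$ such that:

1. For every $J\ge J_0$, some $u$ with $\|u\|_{\mathcal E_\alpha}\le L$ is exact for $\eta=T/J\le1/(2L)$ and $\tau=J+\lfloor\delta\zeta/\eta\rfloor$.
2. For some $u$ with $\|u\|_{\mathcal E_\alpha}\le L$, the flow $\Phi_t$ of $-\nabla u$ satisfies $\Phi_{T+\delta\zeta}(x_0)\sim\nu$.

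*Proof.* **Step 1: three moduli of continuity.** Consider continuous functions $g$ with $\|g\|_\infty\le M$. We apply Lemma A.1(1) three times.

- There are $\epsilon_1,K_1$ such that $\mathcal Pg$ always has $\mathsf H(\epsilon_1,K_1)$. Let $\omega_1$ be the bound of Lemma B.3 for $\mathsf H(\epsilon_1,K_1+1)$. Then $\omega_1(s)\to0$ as $s\to0$.
- Hence $\int_s^1\omega_1(t)\,dt/t=o(\log(1/s))$. So there is $K_2$ such that $\mathcal Pg$ has $\mathsf H(\lambda/16,K_2)$ whenever $g$ has modulus at most $\omega_1$. Let $\omega_2$ be the bound for $\mathsf H(\lambda/16,K_2+1)$. Then $\omega_2(s)=C(\log(e/s))^{-2}$.
- Hence $\int_0^1\omega_2(t)\,dt/t<\infty$. So there is $K_3$ such that $\mathcal Pg$ has $\mathsf H(0,K_3)$ whenever $g$ has modulus at most $\omega_2$. Let $\omega_3(s)=Cs^\alpha$ be the bound for $\mathsf H(0,K_3+1)$.

Let $\mathcal K$ be the set of $g$ with $\|g\|_\infty\le M$ and modulus at most $\min(\omega_1,\omega_2,\omega_3)$ on $(0,1]$. It is convex, compact for locally uniform convergence, and bounded in $C^\alpha$. It does not depend on $J$. Set

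$$L:=1+\sup_{g\in\mathcal K}\|\mathcal Pg\|_{\mathcal E_\alpha}.$$

**Step 2: prescribing the Jacobian.** The Jacobian of $S$ with respect to $\nu$ is

$$j_u(x):=\frac{\nu(Sx)}{\nu(x)}\det\big(I-\eta\nabla^2u(x)\big).$$

Taylor's formula gives $-\eta^{-1}\log j_u=\mathcal Au+\eta\,\mathcal Q_\eta(u)$, where

$$\mathcal Q_\eta(u)=\int_0^1(1-t)\Big[\big\langle\nabla^2V(x-t\eta\nabla u)\nabla u,\nabla u\big\rangle+\mathrm{tr}\Big(\big((I-t\eta\nabla^2u)^{-1}\nabla^2u\big)^2\Big)\Big]dt.$$

All derivatives of $V$ of order at least two are bounded. So $\mathcal Q_\eta$ is bounded and Lipschitz from the closed ball of radius $L$ in $\mathcal E_\alpha$ to $C^\alpha$, uniformly for $\eta\le1/(2L)$.

Consequently, for all large $J$ and all $g\in\mathcal K$, the map $u\mapsto\mathcal P(g-\eta\,\mathcal Q_\eta(u))$ is a contraction of that ball. Its fixed point $u_g$ satisfies

$$\|u_g-\mathcal Pg\|_{\mathcal E_\alpha}\le1,\qquad-\eta^{-1}\log j_{u_g}=g-c\tag{6}$$

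for some constant $c=c(g)$.

**Step 3: a fixed point.** Take $J_0$ large enough that Step 2 applies and $4\eta\max(\epsilon_1,\lambda/16)\le1$. By (6), $u_g$ has all three properties of Step 1, with each $K_i$ increased by one. Lemma B.3 then gives $G_{u_g}\in\mathcal K$.

The map $g\mapsto G_{u_g}$ is continuous on $\mathcal K$. Indeed, suppose $g_n\to g$. The functions $u_{g_n}$ are precompact in $C^2_{\rm loc}$. By Lemma A.1(3), each limit solves the fixed-point equation for $g$ in the same ball, so it equals $u_g$. Finite backward orbits therefore converge. Lemma A.2 gives $G_{u_{g_n}}\to G_{u_g}$ pointwise, and hence in $\mathcal K$.

The Schauder–Tychonoff theorem now gives an objective $u$ and a constant $c$ with

$$-\eta^{-1}\log j_u=G_u-c.\tag{7}$$

**Step 4: the fixed point is exact.** Let $z_k=z_k(x)$ solve (2) for $\beta^x$, with $z_0=1$. Replacing $x$ by $S^ix$ shifts $\beta^x$ by $i$. So uniqueness in Lemma A.2 and (7) give

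$$j_u(S^ix)=\theta e^{c\eta}\,z_{i+1}/z_i.$$

By change of variables, for any $w\ge0$ the density of $S^k_\#(w\nu)$ with respect to $\nu$ is

$$\frac{w(S^{-k}x)}{\prod_{i=1}^kj_u(S^{-i}x)}=w(S^{-k}x)\,(\theta e^{c\eta})^{-k}z_{-k}(x).\tag{8}$$

Let $h_k$ be this density for $w=\kappa$, so that $x_k\sim h_k\nu$. Substituting (8) into (2) gives, for $i\ge0$,

$$z_{-i}-z_{-i-1}=(1-\theta)\,\theta^i\,e^{c\eta(J+i)}\,h_{J+i}.\tag{9}$$

Taking $w=1$ and $k=1$ in (8) shows that $\nu(z_{-1})=\theta e^{c\eta}$. Integrating (9) for $i=0$ therefore yields

$$1-\theta e^{c\eta}=(1-\theta)e^{cT}.$$

The left side decreases in $c$ and the right side increases, so $c=0$.

We have $\Pr(\tau=J+i)=(1-\theta)\theta^i$. Summing (9) over $i$ shows that the density of $x_\tau$ with respect to $\nu$ is

$$1-\lim_{i\to\infty}z_{-i}\le1.$$

Its integral is one, so it equals one almost everywhere. This proves part 1.

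**Step 5: the flow.** As $J\to\infty$, a subsequence of these objectives converges in $C^2_{\rm loc}$ to some $u$ with $\|u\|_{\mathcal E_\alpha}\le L$. Their gradients are uniformly bounded and Lipschitz. By Grönwall's inequality, the Euler iterates converge to the flow of $-\nabla u$, locally uniformly in time.

Since $\eta\tau\to T+\delta\zeta$, we get $x_\tau\to\Phi_{T+\delta\zeta}(x_0)$ almost surely. Each $x_\tau$ has law $\nu$, which proves part 2. ∎

**Proposition B.5 (Formal version of Proposition 6.3).** Let $\mu=\mathcal N(0,1)$. There is a regular pair $(\mu,\nu)$ such that, for every $T>0$ and every $u\in C^2(\mathbb R)$, the flow of $-u'$ does not transport $\mu$ to $\nu$ at time $T$.

*Proof.* By scaling $u$, we may take $T=1$. Choose a smooth increasing diffeomorphism $F_1$ of $\mathbb R$ such that:

- $F_1$ is the identity outside a compact set, and $F_1(x)>x$ on $(0,1)$;
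- $F_1(x)=2x$ near $0$, and $F_1(x)=1+(x-1)/2$ near $1$.

Choose a closed interval $I\subset(0,1)$ so small that $F_1(I)$ lies strictly to its right. Let $\psi\ne\mathrm{id}$ be a smooth diffeomorphism equal to the identity outside $I$. Put $F_2=F_1\circ\psi$ and $\nu_i=(F_i)_\#\mu$. Each $\nu_i$ is smooth, positive and equal to $\mu$ outside a compact set, so both pairs are regular.

Suppose that $C^1$ fields $X_1,X_2$ transport $\mu$ to $\nu_1,\nu_2$. Their time-one maps are continuous and increasing, so they equal $F_1,F_2$. Hence

$$X_i\circ F_i=F_i'\,X_i.\tag{10}$$

Near $0$, this reads $X_i(2x)=2X_i(x)$. Differentiability at $0$ forces $X_i$ to be linear there, and $F_i'(0)=2$ fixes the slope as $\log2$. Thus $X_1=X_2$ near $0$, and likewise near $1$.

The two maps agree along the backward orbit of $I$, which tends to $0$. They also agree along the forward orbit of $F_1(I)$, which tends to $1$. By (10), $X_1=X_2$ on both $I$ and $F_1(I)$.

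Comparing the two equations (10) on $I$ now gives $X_1\circ\psi=\psi'X_1$. The field $X_1$ has no zero on $I$, so $\int_x^{\psi(x)}dy/X_1(y)$ is constant there. It vanishes at the endpoints. Hence $\psi=\mathrm{id}$, a contradiction. One of $\nu_1,\nu_2$ is therefore unreachable. ∎

### B.3 Efficiency

**Theorem B.6 (Formal version of Theorem 7.1).** If the following conditions hold:

- Let $\nu$ be as in Definition 3.1, and let $C_P$ be as in Fact 3.4.
- Let $\chi_\tau<\infty$, and let $u$ be an exact $\eta$-admissible objective.

Then

$$\mathbb E|\eta\nabla u(x_\tau)|^2\le4\min\big\{(R^2+v(d+1))\,\chi_\tau,\ C_P\,\chi_\tau^2\big\}.$$

If moreover $\chi(\mu\|\nu)<\infty$, then

$$\frac{W_1^2(\mu,\nu)}{\mathbb E\tau}\le\mathbb E\sum_{k<\tau}|x_{k+1}-x_k|^2\le4C_P\,\chi(\mu\|\nu)\,\chi_\tau.$$

*Proof.* The kernel $k\mapsto\mathrm{Law}(x_k)$ sends the law of $\tau$ to $\nu$ and the law of $\tau+1$ to $S_\#\nu$. By data processing, $\chi(S_\#\nu\|\nu)\le\chi_\tau$. In particular, $S_\#\nu$ has a finite second moment. Since $S$ is the gradient of a convex function, it is an optimal map, and

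$$\mathbb E|\eta\nabla u(x_\tau)|^2=W_2^2(\nu,S_\#\nu).$$

By Fact 3.4, this is at most $4C_P\chi_\tau^2$. By Fact 3.4 and Cauchy–Schwarz, it is also at most $2\,\nu(|x|^4)^{1/2}\chi_\tau$. Minkowski's inequality gives $\nu(|x|^4)^{1/2}\le2R^2+2v(d+1)$, which proves the first claim.

Next, we have

$$\begin{aligned}\mathbb E\sum_{k<\tau}|x_{k+1}-x_k|^2&\le2\eta\int u\,d(\mu-\nu)\\&\le2\,\chi(\mu\|\nu)\sqrt{C_P}\;\nu\big(|\eta\nabla u|^2\big)^{1/2}\\&\le4C_P\,\chi(\mu\|\nu)\,\chi_\tau,\end{aligned}$$

where the first step follows from summing (1), the second from Cauchy–Schwarz and the Poincaré inequality, and the last from the first claim.

For the lower bound, $(x_0,x_\tau)$ couples $\mu$ and $\nu$. By Cauchy–Schwarz,

$$W_1(\mu,\nu)\le\mathbb E\sum_{k<\tau}|x_{k+1}-x_k|\le\Big(\mathbb E\tau\cdot\mathbb E\sum_{k<\tau}|x_{k+1}-x_k|^2\Big)^{1/2}.$$

For the negative binomial step count of fixed shape, Lemma A.3 makes both bounds of order $1/J$ when $\mu\ne\nu$. ∎
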